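\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Rbar}{\overline{R}_{\pi_0}}
\newcommand{\Rhat}{\hat{\overline{R}}_{\pi_0}}

\begin{document}

\title{A Short Proof of Minimax Optimality for\\ Confounding-Robust Policy Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the guarantees for learning treatment policies from observational data that may be confounded. Kallus and Zhou proposed minimizing a self-normalized regret estimate in the worst case over a box of inverse propensity weights. Their main theorem bounds the error of this objective uniformly over a VC-major class of policies. Its proof characterizes the worst-case weights by linear programming duality and then bounds the entropy of the class of all such weights. We give a proof that never considers this class. It rests on two elementary identities and one classical inequality for VC classes of sets, which we also prove. Our bound is at least as strong in every parameter, and it grows like $\sqrt{\Gamma\log\Gamma}$, rather than linearly, in the sensitivity parameter $\Gamma$. The same argument yields their improvement guarantee. We also make explicit the requirement in their proofs that the sample be large enough, and show that it cannot be removed when the number of treatments is unbounded.
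\end{abstract}

\section{Introduction}

Treatment rules are often learned from records in which the reasons for past treatment decisions are only partly documented. A rule that looks beneficial in such records may be harmful when deployed. \citet{kz18}, henceforth KZ, address this by letting an adversary perturb each inverse propensity weight within an interval, and choosing the policy whose worst-case estimated regret against a baseline is smallest.\footnote{All statement numbers and comparisons refer to the arXiv version dated November 4, 2019. The journal version is \citet{kz21}.} Their main result, Theorem~6, says that this objective converges to its population value at rate $n^{-1/2}$, uniformly over policies. The learned policy is therefore nearly minimax optimal.

The difficulty is that the adversary has too many weight functions for a uniform law of large numbers to hold. KZ respond by shrinking the class. A Charnes--Cooper transformation and complementary slackness show that the optimal weights are monotone in an index that depends on the policy. A stability theorem for VC-major classes and an entropy theorem for convex hulls are then applied to these weights. Finally, three maximal inequalities are combined through a regret decomposition, polarization and contraction.

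Our contributions are as follows. We replace that argument by two observations. First, a worst-case weighted mean is the point at which the expectations of two hinge functions balance, so its estimation error is controlled by the sampling errors of those two hinges. Second, each hinge is a positive mixture of indicators from a single VC class of sets. One inequality for sets then gives uniform convergence, with a better dependence on the sensitivity parameter. Summing over treatments recovers the bound of KZ with its stated constants, and an interval of width zero gives their improvement guarantee. Avoiding the class of optimal weights also closes a gap, since that class need not be VC-major (Appendix~\ref{app:examples}).

\section{Problem Statement and Preliminaries}

We observe $n$ independent copies of $(X,T,Y)$. Here $X$ is a covariate, $T\in\{0,\dots,m-1\}$ is a treatment with $m\ge2$, and $Y=Y(T)$ is the realized one of the potential losses $Y(0),\dots,Y(m-1)$. We write $\E_n$ and $\pr_n$ for sample averages and frequencies, $I_t=\ind[T=t]$, and $x_+=\max\{x,0\}$. The nominal and true propensities, and their inverse weights, are
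\begin{align*}
\tilde e_t(x)&=\pr(T=t\mid X=x), & \tilde W&=1/\tilde e_T(X),\\
e_t(x,y)&=\pr(T=t\mid X=x,\,Y(t)=y), & W^*&=1/e_T(X,Y).
\end{align*}
As in the theorems of KZ that we consider, the nominal propensities are known.

A policy assigns treatment $t$ with probability $\pi(t\mid x)$. Inside expectations, $\pi$ stands for $\pi(T\mid X)$. Fix a class $\Pi$ of policies and a baseline $\pi_0$. The value of $\pi$ is $V(\pi)=\E\sum_t\pi(t\mid X)Y(t)$, and its regret is $R_{\pi_0}(\pi)=V(\pi)-V(\pi_0)$. We put $r_\pi=(\pi-\pi_0)Y$. Suprema of empirical processes are taken to be measurable, as is customary.

\section{Related Work}

\textbf{Policy learning under unobserved confounding.}
Later analyses mostly change the estimator. \citet{ihk23} use duality to turn a sharper bound into an M-estimation problem, which simplifies proofs of consistency. \citet{hess25} and \citet{jin25} estimate sharp bounds by scores that are linear in the policy and involve conditional quantiles. These results do not cover the self-normalized objective of KZ. \citet{hatt21} study a similar self-normalized objective and prove a one-sided guarantee, analogous to Theorem~\ref{thm:improve} below. We know of no earlier proof of the two-sided theorem other than that of Kallus and Zhou.

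\textbf{Sensitivity analysis and fractional programming.}
The uncertainty set comes from \citet{tan06}. Extremal self-normalized means were studied by \citet{al13} and \citet{zsb19}. Describing the value of a fractional program as the zero of a parametric program is due to \citet{jag66} and \citet{dink67}, and Proposition~\ref{prop:linear} is a quantitative form of their idea. The resulting equation is that of an expectile \citep{np87}, which \citet{yad22} exploit in Rosenbaum's sensitivity model. It also appears in KZ's derivation of their sorting algorithm. We use it directly to bound the statistical error.

\textbf{Relative deviations.}
Lemma~\ref{lem:vc} is due to \citet{lls01}; see \citet{cm20} for another proof. The proof we include combines standard chaining with symmetrization in the offset form of \citet{lrs15}. Integrating over level sets is the usual way to treat a VC-major class \citep{vap98,bar16}. Our hinges need not form such a class, so we integrate over the levels of the policy instead.

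\section{Robust policy evaluation}

For positive weights $W$, the population and sample self-normalized regrets are
\[
R_{\pi_0}(\pi;W)=\sum_{t=0}^{m-1}\frac{\E[I_tWr_\pi]}{\E[I_tW]},\qquad
\hat R_{\pi_0}(\pi;W)=\sum_{t=0}^{m-1}\frac{\E_n[I_tWr_\pi]}{\E_n[I_tW]}.
\]
A treatment absent from the sample contributes zero. Since $\E[I_tW^*\mid X,Y(t)]=1$, we have $R_{\pi_0}(\pi;W^*)=R_{\pi_0}(\pi)$. For $\Gamma\ge1$, put
\[
a^\Gamma=1+\Gamma^{-1}(\tilde W-1),\qquad b^\Gamma=1+\Gamma(\tilde W-1).
\]
Let $\cW^\Gamma$ consist of all functions of $(X,T,Y)$ between $a^\Gamma$ and $b^\Gamma$. Let $\cW_n^\Gamma$ consist of all vectors with $a_i^\Gamma\le W_i\le b_i^\Gamma$ for $i\le n$. The worst-case regrets over sets of weights $\cW$ and $\cW_n$ are
\[
\Rbar(\pi;\cW)=\sup_{W\in\cW}R_{\pi_0}(\pi;W),\qquad
\Rhat(\pi;\cW_n)=\sup_{W\in\cW_n}\hat R_{\pi_0}(\pi;W).
\]
The confounding-robust policy $\hat\pi$ is a minimizer of $\Rhat(\pi;\cW_n^\Gamma)$ over $\Pi$.

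\section{Analysis: improvement and minimax optimality}

We work under the three assumptions of KZ.

\begin{assumption}[Bounded outcomes]\label{a:bounded}
$|Y|\le B$.
\end{assumption}
\begin{assumption}[Overlap]\label{a:overlap}
$e_t(x,y)\ge\nu>0$ for all $t,x,y$.
\end{assumption}
\begin{assumption}[VC-major policies]\label{a:vc}
The sets $\{(t,x):\pi(t\mid x)>s\}$, for $\pi\in\Pi$ and $s\in\mathbb R$, form a class of VC dimension at most $v$.
\end{assumption}

Throughout, $\delta\in(0,1)$ and $\ell=\log(15m/\delta)$. The constants $K$ and $C$ depend only on $v$, and $C$ may change from line to line.

The statements in KZ do not restrict $n$, but their proofs do. The proof of their Theorem~6 takes $n$ sufficiently large, and that of their Theorem~2 requires at least $32\nu^{-2}\log(8m/\delta)$ observations. We need only
\begin{equation}\label{eq:n}
n\ge 8\ell/\nu .
\end{equation}
Appendix~\ref{app:examples} shows that this is optimal up to the constant: for large $m$, both of their statements fail at $n\approx\ell/(4\nu)$.

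The condition matters only when $m$ is large compared with $v$. Indeed, all errors below are at most $2mB$, and $2m\le 6\sqrt m\,\nu^{-1}\sqrt{\ell/n}$ when \eqref{eq:n} fails, because $m\nu\le1$. So our results hold for \emph{every} $n$ with $\max\{K,6\sqrt m\}$ in place of $K$. In particular, \eqref{eq:n} can be dropped for binary treatments, and more generally when $m\le v+2$.

\subsection{Improvement guarantee}

\begin{theorem}[Improvement bound]\label{thm:improve}
Let Assumptions~\ref{a:bounded}--\ref{a:vc} and \eqref{eq:n} hold, and let $\cW_n$ contain the vector of true weights. With probability at least $1-\delta$, every $\pi\in\Pi$ satisfies
\[
R_{\pi_0}(\pi)\le\Rhat(\pi;\cW_n)+\frac{BK}{\nu}\sqrt{\frac{\ell}{n}}.
\]
\end{theorem}

This implies Theorem~2 of KZ, whose error term is $\nu^{-1}(BK+3)\sqrt{2\log((8m\vee20)/\delta)/n}$.

\subsection{Minimax optimality}

\paragraph{Bypassing the complexity of the sensitivity model.}
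The first step removes both the ratio and the supremum over weights.

\begin{proposition}[Linearization]\label{prop:linear}
Let $Q$ be the expectation under any probability measure. Let $r$ and $0\le a\le b$ be bounded functions with $Q[a]>0$, and put $\lambda_Q=\sup_{a\le W\le b}Q[Wr]/Q[W]$. For each $\lambda\in\mathbb R$ there is a $c\in[Q[a],Q[b]]$ such that
\[
Q[b(r-\lambda)_+]-Q[a(\lambda-r)_+]=c\,(\lambda_Q-\lambda).
\]
\end{proposition}

When $r=r_\pi$, both hinges have the form $(g+h\pi)_+$, with $g$ and $h$ in a fixed space of small dimension. The second step shows that all such functions are estimated well.

\begin{proposition}[Uniform convergence of hinges]\label{prop:hinge}
Let Assumption~\ref{a:vc} hold. Let $\cV$ be a linear space of functions of $(X,T,Y)$ that contains the constants and has dimension at most $7$. Let $M>0$, $\eta\in(0,1]$ and $p\in(0,\frac12]$, and suppose that $n\eta^2p\ge C\log(1/(p\delta))$. With probability at least $1-\delta$,
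\[
|\E_nf-\E f|\le\eta\,(\E f+3Mp)
\]
for all $f=(g+h\pi)_+$ with $\pi\in\Pi$, $g,h\in\cV$ and $|g|,|h|\le M$.
\end{proposition}

At the population worst-case mean, the two hinges have equal expectations. By Proposition~\ref{prop:hinge} their sample means are nearly equal. By Proposition~\ref{prop:linear} the sample worst-case mean must then be close by. This is the proof of the main theorem, and Appendix~\ref{app:main} supplies the constants.

\begin{theorem}[Uniform convergence]\label{thm:main}
Let Assumptions~\ref{a:bounded}--\ref{a:vc} hold, and put
\[
D=\sup_{\pi\in\Pi}\bigl|\Rhat(\pi;\cW_n^\Gamma)-\Rbar(\pi;\cW^\Gamma)\bigr|,
\qquad
\kappa=\frac{\Gamma}{\nu}\min\Bigl\{\Gamma,\frac1\nu\Bigr\}.
\]
Each of the following holds with probability at least $1-\delta$:
\begin{align}
D&\le CBm\sqrt{\frac{\kappa\log(\kappa/\delta)}{n}} &&\text{for every } n;\label{eq:first}\\
D&\le \frac B\nu\Bigl(K+\frac{\Gamma-\Gamma^{-1}}{\nu}\Bigr)\sqrt{\frac{\ell}{n}} &&\text{if $\Gamma>2$ or \eqref{eq:n} holds.}\label{eq:second}
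\end{align}
\end{theorem}

Since $\hat\pi$ minimizes the sample objective, its population objective exceeds the infimum by at most $2D$.

\begin{corollary}[Minimax regret bound]\label{cor:minimax}
Under the conditions of \eqref{eq:second}, with probability at least $1-\delta$,
\[
\Rbar(\hat\pi;\cW^\Gamma)\le\inf_{\pi\in\Pi}\Rbar(\pi;\cW^\Gamma)+\frac{2B}\nu\Bigl(K+\frac{\Gamma-\Gamma^{-1}}{\nu}\Bigr)\sqrt{\frac{\ell}{n}}.
\]
\end{corollary}

The error term in both Theorem~6 and Corollary~7 of KZ is
\[
36(12+\nu^{-1})\Bigl(BK+\nu^{-1}(\Gamma-\Gamma^{-1})(K+B+m)\Bigr)\sqrt{\ell/n},
\]
where $K$ again depends only on $v$. It exceeds ours term by term, so both results follow.

\section{Conclusion}

Uniform convergence of the confounding-robust objective does not require control of the adversary's weights. It is enough to estimate two hinge functions per treatment, and these reduce to a VC class of sets. The argument allows ties and atoms in the outcomes, and Lemma~\ref{lem:arm} applies to arbitrary pointwise bounds on the weights. We have not treated KZ's extension to budgeted uncertainty sets, where the adversary can no longer optimize pointwise.

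\clearpage
\appendix

\section{Proof for the optimization structure}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
By pointwise maximization, the left side equals $\sup_WQ[W(r-\lambda)]$. Put $x_W=Q[Wr]/Q[W]-\lambda$. Then $Q[W(r-\lambda)]=Q[W]x_W$ lies between $\min\{Q[a]x_W,Q[b]x_W\}$ and $\max\{Q[a]x_W,Q[b]x_W\}$. Both bounds are continuous increasing functions of $x_W$. Take suprema and use $\sup_Wx_W=\lambda_Q-\lambda$.
\end{proof}

\section{Proofs of the Uniform Convergence Guarantees}

\subsection{Tail inequalities for sets and hinges}

We use three textbook facts. A class of VC dimension at most $d$ has at most $(k+1)^d$ traces on $k$ points \citep{sau72}. For $\varepsilon\in(0,1]$, these traces contain a net of Hamming radius $\varepsilon k$ and size at most $e(d+1)(2e/\varepsilon)^d$ \citep{hau95}. The sets $\{g>0\}$, for $g$ in a linear space of dimension $d$, have VC dimension at most $d$ \citep{dud78}.

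The following lemma is known, and we prove it only for completeness.

\begin{lemma}[\citealp{lls01}]\label{lem:vc}
Let $\cA$ be a class of sets of VC dimension at most $d$, and let $\eta\in(0,1]$ and $p\in(0,\frac12]$. There is a constant $C_d$ such that, if $n\eta^2p\ge C_d\log(1/(p\delta))$, then with probability at least $1-\delta$,
\[
|\pr_nA-\pr A|\le\eta\,(\pr A+p)\qquad\text{for all }A\in\cA.
\]
\end{lemma}

\begin{proof}
Put $\alpha=\eta/14$. Let $A_i$ indicate that observation $i$ lies in $A$, and let $\epsilon_i$ be independent uniform signs. Define
\[
Z_\pm=n\sup_A\{\pm(\pr_nA-\pr A)-\alpha(\pr_nA+\pr A)\},\qquad S=\sup_A\sum_i(\epsilon_i-\alpha)A_i.
\]
Replace $\pr$ by an independent second sample, using Jensen's inequality, and swap the two samples at random coordinate by coordinate. The resulting supremum is at most a sum of two copies of $S$. By convexity, $\E e^{\alpha Z_\pm/2}\le\E e^{\alpha S}$.

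Condition on the sample. For $j\ge0$ take a net $N_j$ of the traces of radius $np4^{-j}$, stopping once the radius is below $1$. We can arrange that $\log|N_j|\le C'(j+1)\log(1/p)$, with $C'$ depending only on $d$. Link each point of $N_j$ to a nearest point of $N_{j-1}$. Each link is a difference vector in $\{0,\pm1\}^n$ with at most $np4^{1-j}$ nonzero entries. Hence
\[
S\le\tfrac43\alpha np+\sum_{j\ge0}S_j,
\]
where $S_0$ is the maximum of $\sum_i(\epsilon_i-\alpha)u_i$ over $u\in N_0$, and $S_j$ for $j\ge1$ is the maximum of $\sum_i\epsilon_iu_i$ over the links $u$ leaving $N_j$. Since $\cosh x\le e^{x^2/2}$,
\[
\E e^{2\alpha S_0}\le|N_0|,\qquad \E e^{2^{j+1}\alpha S_j}\le|N_j|\,e^{8\alpha^2np}\quad(j\ge1).
\]
H\"older's inequality with exponents $2^{j+1}$ gives $\log\E e^{\alpha S}\le6\alpha^2np+2C'\log(1/p)$. By Markov's inequality and the hypothesis on $n$, both $Z_\pm$ are at most $13\alpha np$ with probability at least $1-\delta$. On this event $(1-\alpha)|\pr_nA-\pr A|\le\alpha(2\pr A+13p)$, which gives the claim.
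\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hinge}]
Let $\cA$ consist of the sets $\{g_1>0\}\cap\{g_2>0\}\cap L$, where $g_1,g_2\in\cV$ and $L$ is $\{\pi>s\}$ or $\{\pi\le s\}$ for some $\pi\in\Pi$ and $s\in\mathbb R$. This class has at most $2(k+1)^{v+14}$ traces on $k$ points. Its VC dimension is therefore bounded in terms of $v$, and Lemma~\ref{lem:vc} applies.

At each point $(x,t,y)$, the function $s\mapsto(g+hs)_+$ is monotone on $[0,1]$. Integrating its derivative from the endpoint where it is smaller gives
\[
(g+h\pi)_+=\min\{g,g+h\}_++\int_0^1\bigl(h_+\ind[\pi>s]+(-h)_+\ind[\pi\le s]\bigr)\,\ind[g+hs>0]\,ds.
\]
Since $z_+=\int_0^M\ind[z>u]\,du$ for $z\le M$, this says that
\[
(g+h\pi)_+=\int_0^M\!\!\int_0^1\bigl(\ind_{A_1}+\ind_{A_2}+\ind_{A_3}\bigr)\,ds\,du,
\]
where
\begin{align*}
A_1&=\{g>u,\ g+h>u\},\\
A_2&=\{h>u,\ g+hs>0,\ \pi>s\},\\
A_3&=\{-h>u,\ g+hs>0,\ \pi\le s\}.
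\end{align*}
All three sets belong to $\cA$. Integrate the inequality of Lemma~\ref{lem:vc}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Rescale so that $B=1$. Then $|r_\pi|\le\min\{1,\pi+\pi_0\}$. Consider any bounds $0<a\le b$ on the weights, and normalize them within each treatment:
\[
a_t=\frac{I_ta}{\E[I_ta]},\qquad b_t=\frac{I_tb}{\E[I_ta]}.
\]
Let $\lambda_t(\pi)$ and $\hat\lambda_t(\pi)$ be the value $\lambda_Q$ of Proposition~\ref{prop:linear} for $(a_t,b_t,r_\pi)$, under the population law and the uniform law on the $n$ units, respectively. Set $\hat\lambda_t=0$ if treatment $t$ is absent. Both values lie in $[-1,1]$.

The weights of different treatments vary independently, and each ratio is invariant under scaling. So the two worst-case regrets are $\sum_t\lambda_t$ and $\sum_t\hat\lambda_t$, and it suffices to bound
\[
\Delta=\sup_{\pi\in\Pi}\sum_t|\hat\lambda_t(\pi)-\lambda_t(\pi)|.
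\]

\begin{lemma}[Error within each treatment]\label{lem:arm}
Suppose that $b_t\le\kappa$ for all $t$. Let $\gamma\in[1/m,1]$ and $\eta\in(0,\frac14]$ satisfy $n\eta^2\gamma\ge C\kappa\log(\kappa/\delta)$. With probability at least $1-\delta$, for all $t$ and all $\pi\in\Pi$,
\[
|\hat\lambda_t-\lambda_t|\le4\eta\bigl(\gamma+2\min\{1,\E[b_t|r_\pi|]\}\bigr).
\]
\end{lemma}

\begin{proof}
For each $t$, apply Proposition~\ref{prop:hinge} with failure probability $\delta/m$ and
\[
\cV=\operatorname{span}\{1,\,a_t,\,b_t,\,a_tY,\,b_tY,\,a_tY\pi_0,\,b_tY\pi_0\},\qquad M=2\kappa,\qquad p=\frac{\gamma}{6\kappa}.
\]
Its hypothesis holds because $\kappa\ge\E\sum_ta_t=m\ge2$, so that $\log(m/(p\delta))\le6\log(\kappa/\delta)$. We obtain $|\E_nf-\E f|\le\eta(\E f+\gamma)$ for each of the functions
\[
a_t,\qquad f_1=b_t(r_\pi-\lambda_t)_+,\qquad f_2=a_t(\lambda_t-r_\pi)_+.
\]
In particular $\E_na_t\ge\frac12$. Proposition~\ref{prop:linear} in the population gives $\E f_1=\E f_2$. In the sample it then gives
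\[
\tfrac12|\hat\lambda_t-\lambda_t|\le|\E_nf_1-\E_nf_2|\le2\eta\,(\E f_2+\gamma).
\]
Finally, $\E f_2\le|\lambda_t|+\E[a_t|r_\pi|]$. Since $\E a_t=1$, each of these terms is at most $\min\{1,\E[b_t|r_\pi|]\}$.
\end{proof}

It remains to choose the parameters. Averaging Assumption~\ref{a:overlap} gives $\tilde e_t\ge\nu$, and hence $m\nu\le1$.

\paragraph{The bound \eqref{eq:first}.}
Take $a=a^\Gamma$ and $b=b^\Gamma$. Then $b\le\Gamma/\nu$ and
\[
\E[I_ta]=\pr(T=t)+\Gamma^{-1}\pr(T\ne t)\ge\max\{\nu,\Gamma^{-1}\}.
\]
So $b_t\le\kappa$ for the $\kappa$ of the theorem. Take $\gamma=1$ and $\eta^2=C\kappa\log(\kappa/\delta)/n$. If $\eta\le\frac14$, Lemma~\ref{lem:arm} gives $\Delta\le12m\eta$. Otherwise the same bound follows from $\Delta\le2m$.

\paragraph{The bound \eqref{eq:second} for $\Gamma>2$.}
Put $z=\Gamma/\nu>4$. Then $\kappa\le z^{3/2}$ and $\log(\kappa/\delta)\le3\ell\log z$. By \eqref{eq:first} and $m\le1/\nu$,
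\[
D\le Cz^{3/4}\sqrt{\log z}\cdot\nu^{-1}\sqrt{\ell/n}.
\]
The first factor is sublinear in $z$, so it is at most $K+\frac34z\le K+(\Gamma-\Gamma^{-1})/\nu$ for a suitable $K$.

\paragraph{The bound \eqref{eq:second} for $\Gamma\le2$.}
We show that $\Delta\le K\nu^{-1}\sqrt{\ell/n}$. We use only the following properties, which hold with $w=\tilde W$:
\begin{equation}\label{eq:narrow}
w/2\le a\le b\le2w,\qquad w\le1/\nu,\qquad \E[I_tw\mid X]=1\quad\text{for all }t.
\end{equation}
They give $b_t\le4I_tw\le4/\nu$. The function $f=w(\pi+\pi_0)$ has mean $2$, so
\[
\sum_t|\lambda_t|\le\sum_t\E[b_t|r_\pi|]\le4\,\E f=8.
\]
Now take $\kappa=4/\nu$, $\gamma=1/m$ and $\eta=C_1\nu^{-1}\sqrt{\ell/n}$, with $C_1$ large in terms of $v$. The condition on $n$ in Lemma~\ref{lem:arm} holds because
\[
\log\frac\kappa\delta=\log\frac{4m}\delta+\log\frac1{m\nu}\le\frac{2\ell}{m\nu}.
\]
If $\eta\le\frac14$, the lemma gives $\Delta\le4\eta(1+16)=68\eta$.

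If $\eta>\frac14$, it is enough to bound $\sum_t|\hat\lambda_t|$. This is the only place where \eqref{eq:n} is used. By Chernoff's bound, $\E_n[I_tw]\ge\frac12$ for all $t$, except with probability $me^{-n\nu/8}\le\delta/2$. On this event $\sum_t|\hat\lambda_t|\le8\,\E_nf$. Also, except with probability $\delta/2$,
\[
\E_nf\le2+2\eta\qquad\text{for all }\pi\in\Pi.
\]
For $\nu\eta>1$ this follows from $f\le2/\nu$. For $\nu\eta\le1$ it follows from Proposition~\ref{prop:hinge} with $\cV=\operatorname{span}\{1,w,w\pi_0\}$, $M=1/\nu$, $p=\frac13$, and $\nu\eta$ in place of $\eta$. Hence $\Delta\le24+16\eta\le112\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:improve}}

The choice $a=b=w=W^*$ satisfies \eqref{eq:narrow}. So with probability at least $1-\delta$, every $\pi\in\Pi$ has
\[
|\hat R_{\pi_0}(\pi;W^*)-R_{\pi_0}(\pi)|\le BK\nu^{-1}\sqrt{\ell/n}.
\]
Since $\cW_n$ contains the true weights, $\hat R_{\pi_0}(\pi;W^*)\le\Rhat(\pi;\cW_n)$. \qed

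\section{Two Examples}\label{app:examples}

Neither example is used in the proofs.

\paragraph{A condition on the sample size is necessary.}
Let $X$ be uniform on $\{0,\dots,m-1\}$, and let $\pr(T=t\mid X=x)=\nu=1/(8m)$ for $t\ne x$. Let all losses equal $-1$, and take $\Gamma=1$. Let $\pi_0$ always assign treatment $0$, and let $\Pi$ contain only $\pi(t\mid x)=\ind[t=x]$. Then $v=1$ and the population regret is $0$.

Take $n=\lceil2m\log m\rceil$ and let $m\to\infty$. Every treatment is observed with probability at least $1-1/m$. Let $N$ count the treatments $t$ for which no unit has $T_i=t\ne X_i$. With $q=(m-1)\nu/m$, we have $\E N=m(1-q)^n\sim m^{3/4}$. Also $\operatorname{Var}N\le\E N$, because $(1-2q)^n\le(1-q)^{2n}$. Thus $N\ge m^{3/4}/2$ with probability tending to one.

When every treatment is observed, the weighted means of $\pi_0$ within treatments sum to $1$. The weighted mean of $\pi$ equals $1$ in each of the $N$ treatments just counted. So the sample regret is at most $1-N$. For fixed $\delta$, however, the error terms in Theorems~2 and~6 of KZ are $O(\sqrt m)$. Both bounds therefore fail at this $n$, which is asymptotic to $\ell/(4\nu)$.

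\paragraph{The threshold weights need not be VC-major.}
Let $m=2$, $X\in[0,1]$, $\tilde e_t=\frac12$, $\Gamma>1$ and $\pi_0(1\mid x)=0$. Let $\Pi$ consist of the policies with $\pi(1\mid x)$ nondecreasing in $x$. For each $t$ the level sets are nested, so Assumption~\ref{a:vc} holds with $v=2$.

Take any number of distinct $x_i\in(\frac12,1)$, and consider the points $(x_i,1,1/(2x_i))$. At the $i$th point, $r_\pi>\frac12$ if and only if $\pi(1\mid x_i)>x_i$. Small perturbations of the identity realize every pattern of these inequalities. Hence the weights $a^\Gamma+(b^\Gamma-a^\Gamma)\ind[r_\pi>\frac12]$ have infinite VC-major dimension. They belong to the class that Proposition~5 of KZ asserts to be VC-major, so that step needs more than Assumption~\ref{a:vc}. Proposition~\ref{prop:hinge} avoids the problem because it compares $\pi$ only with constants.

\end{document}
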